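\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Exc}{\operatorname{Exc}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Exact Hessian Decay Threshold for Generalization\\ in Stochastic Nonconvex Optimization}
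\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hessians that arise in neural network training have decaying spectra, and this is often offered as a reason why models with more parameters than data can generalize. We determine exactly how much decay is needed. Consider bounded losses, not necessarily convex, for which the $j$ largest absolute eigenvalues of the Hessian sum to at most $\tau(j)$ at every point. The eigenvectors are arbitrary. We prove that such problems can be learned at a rate independent of the parameter dimension if and only if
\[
\sum_{j\ge1}\frac{1}{j\,\tau(j)}=\infty .
\]
In particular, a bounded trace is not necessary. Eigenvalues of order $1/j$, and even $(\log\log j)/j$, suffice, while $(\log\log j)^2/j$ does not suffice for any training method. The criterion follows from an explicit formula, valid for every $\tau$, sample size and dimension, that gives both the worst case gap between training and testing error and the minimax excess risk. The formula is exact up to a factor that is polylogarithmic in the error itself.
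\end{abstract}

\noindent\textbf{Key words.} Stochastic optimization, nonconvex optimization, generalization, Hessian spectrum, low rank methods, uniform convergence, minimax rates.

\smallskip
\noindent\textbf{AMS subject classifications.} 90C15, 90C26, 68Q32, 62C20, 49M15.

\section{Introduction}

Let $(x,y)$ be a data pair with unknown distribution $\nu$, and let $\ell(w;x,y)$ be a smooth loss that depends on parameters $w\in\R^d$. The purpose of training is to make the \emph{expected risk}
\begin{equation}\label{eq:risk}
F(w)=\int \ell(w;x,y)\,d\nu(x,y)
\end{equation}
small. An optimizer is given only $N$ independent pairs $X=\{(x_i,y_i)\}_{i=1}^N$, and works with the \emph{empirical risk}
\begin{equation}\label{eq:emp}
F_X(w)=\frac1N\sum_{i=1}^N F_i(w),\qquad F_i(w)=\ell(w;x_i,y_i).
\end{equation}
Progress on \eqref{eq:emp} is useful only if it carries over to \eqref{eq:risk}.

O'Leary-Roseberry, Alger and Ghattas \cite{OAG} analyze low rank and Krylov Newton methods for \eqref{eq:emp}. These methods are economical because the Hessian spectrum decays, a phenomenon also documented in \cite{GKX,SBL}. Those authors interpret the dominant eigenvectors as the directions that the data inform, and they report close training and testing errors even in an experiment with $d>N$. Their theorems concern convergence of the iterates, and so does later work on the complexity of optimization under spectral decay \cite{LZXYF}. Their observations raise a statistical question as well: does decay of the Hessian spectrum by itself prevent overfitting, and how much decay does this take?

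Four things stand in the way of an answer:
\begin{enumerate}[itemsep=0pt]
\item The dimension $d$ can be arbitrarily large compared with $N$.
\item The loss is nonconvex, so there is no distinguished minimizer to analyze.
\item The dominant eigenvectors change with $w$ and with the data, so there is no fixed subspace to project onto.
\item The decay can be slow. Power laws have been reported \cite{XTCSL}, and a power law need not be summable.
\end{enumerate}

Mei, Bai and Montanari \cite{MBM} show that the gradient and Hessian of $F_X$ converge uniformly for general nonconvex losses, once $N$ is somewhat larger than $d$. Foster, Sekhari and Sridharan \cite{FSS} remove the dimension for generalized linear models. Smoothness alone cannot remove it, even for convex losses, as shown by Shalev-Shwartz et al.\ \cite{SSSS} and Feldman \cite{Feldman}. Schliserman, Vansover-Hager and Koren \cite{SVK} show that flatness at the minimizer is not enough either.

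Existing positive results summarize the spectrum by a single number. The Occam factor of MacKay \cite{MacKay} leads to a log determinant \cite{BM}. PAC-Bayes arguments with Gaussian perturbations of the weights \cite{LC} lead to the trace. For losses bounded by $b$ on a ball of radius $R$, Zhang, Li and Ju \cite{ZLJ} obtain in this way a bound with leading term $R\sqrt{b\,T/N}$, where $T$ bounds the trace of the Hessian. Clerico et al.\ \cite{CFDGD} use the trace integrated along the training path, and Kharel et al.\ \cite{KKRA} use an effective dimension of the trained model for nonlinear least squares. For a spectrum that is not summable, the trace, the regularized log determinant and the effective dimension all diverge as $d\to\infty$. Bounds of this kind therefore suggest that summability is the dividing line.

Here we show that it is not, and we find the line. Theorem \ref{thm:main} determines the worst case generalization error, up to a logarithmic factor, for every spectral profile, every $N$ and every $d$. Its upper bound holds simultaneously for all parameters in a ball, and so applies to any optimizer. Its lower bound holds for every training method. Theorem \ref{thm:threshold} extracts a necessary and sufficient condition for the error to vanish uniformly in $d$. We know of no earlier condition of this kind, and of no earlier dimension independent guarantee based only on a spectral bound that is not summable.

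Perturbing all $d$ weights changes the loss in proportion to the full trace, so the upper bound needs a different argument. We prove that a loss with a decaying spectrum cannot change appreciably along many nearly orthogonal directions. We then show that any set of parameters can be compressed until only directions of this kind remain. The lower bound rests on a smoothing of the maximum function whose Hessian has a prescribed spectral profile. The same series governs both arguments.

\section{Background}

Notation: $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, $B_R$ is the closed ball of radius $R$ about the origin, and $P_V$ is the orthogonal projector onto a subspace $V$. We write $I(\cdot\,;\cdot)$ for mutual information. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

For a symmetric matrix $H$, the Ky Fan norm $\|H\|_{(j)}$ is the sum of its $j$ largest absolute eigenvalues, or of all of them if there are fewer than $j$. It satisfies
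\begin{equation}\label{eq:kyfan}
\|A^THA\|_{(j)}\le\|A\|^2\|H\|_{(j)},\qquad |\tr(P_VH)|\le\|H\|_{(j)}\quad\text{if }\dim V\le j .
\end{equation}

Fix a \emph{spectral profile} $L=\lambda_1\ge\lambda_2\ge\dots\ge\lambda_d\ge0$ with $L>0$, and set $\lambda_j=0$ for $j>d$. Define
\begin{equation}\label{eq:S}
\tau(j)=\lambda_1+\dots+\lambda_j,\qquad S_k=\sum_{i=0}^{k}\frac1{\tau(2^i)} .
\end{equation}
We set $\tau(0)=0$ and interpolate linearly, so that $\tau$ is concave and nondecreasing on $[0,\infty)$. The following assumptions are in force throughout.

\begin{enumerate}[label=A\arabic*]
\item\label{A1} (Bounded loss) For every data pair, $\ell(\cdot\,;x,y)$ is a $C^2$ function from $\R^d$ to $[0,b]$.
\item\label{A2} (Spectral decay) For every data pair, every $w\in\R^d$ and every $j\ge1$,
\[
\|\nabla^2\ell(w;x,y)\|_{(j)}\le\tau(j).
\]
\item\label{A3} (Radius) The ball $B_R$ is large enough for curvature to matter: $b\le LR^2$.
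\end{enumerate}

Assumption \ref{A2} holds if the $j$th largest absolute eigenvalue is always at most $\lambda_j$. We state it for partial sums because in this form it passes to averages, and hence to every subsampled Hessian and to $\nabla^2F$. Let $\cL$ be the class of functions that satisfy \ref{A1} and \ref{A2}. A nonnegative function $f$ with $L$-Lipschitz gradient obeys $\|\nabla f\|^2\le2Lf$. Thus
\begin{equation}\label{eq:G}
\|\nabla f\|\le G:=\sqrt{2Lb}\le\sqrt2\,LR\qquad\text{for all } f\in\cL .
\end{equation}

\begin{definition}[Generalization gap and excess risk]
With suprema taken over all problems $(\ell,\nu)$ that satisfy \ref{A1} and \ref{A2}, let
\begin{align*}
\Gap(N,d)&=\sup_{\ell,\nu}\ \E\max_{w\in B_R}|F_X(w)-F(w)|,\\
\Exc(N,d)&=\inf_{\widehat w}\ \sup_{\ell,\nu}\ \Big(\E F(\widehat w)-\min_{w\in B_R}F(w)\Big).
\end{align*}
The infimum is over all training methods, meaning all possibly randomized maps from the functions $F_1,\dots,F_N$ to a point $\widehat w\in\R^d$. Their computational cost is unrestricted.
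\end{definition}

Minimizing $F_X$ over $B_R$ shows that $\Exc\le2\Gap$.

\section{Generalization Under Spectral Decay}

Our main result identifies both quantities.

\begin{theorem}[Generalization error for every spectral profile]\label{thm:main}
Suppose that assumptions \ref{A1}--\ref{A3} hold, and let
\begin{equation}\label{eq:rho}
\rho=\rho(N,d)=\max_{1\le k\le\min\{N,d\}}\ \min\Big\{b,\frac{R^2}{S_k}\Big\}\sqrt{\frac kN}.
\end{equation}
Then for all $N\ge1$ and $d\ge1$,
\begin{equation}\label{eq:main}
c\,\rho\ \le\ \Exc(N,d)\ \le\ 2\Gap(N,d)\ \le\ C\,\rho\,\log^{5/2}\frac{2LR^2}{\rho}.
\end{equation}
\end{theorem}

The upper bound is proved in Appendix \ref{app:upper} and the lower bound in Appendix \ref{app:lower}. The factor $\min\{b,R^2/S_k\}$ in \eqref{eq:rho} is the amplitude with which a loss in $\cL$ can take arbitrary values at $2^k$ well separated points of $B_R$. The factor $\sqrt{k/N}$ is the Monte Carlo error incurred in selecting the best of $2^k$ candidates. The logarithm in \eqref{eq:main} depends on $N$ and $d$ only through $\rho$, so the two sides tend to zero together.

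Since $S_k\ge k/\tau(d)$, we always have
\[
\rho\le\min\Big\{b\sqrt{d/N},\ R\sqrt{b\,\tau(d)/N}\Big\}.
\]
These are the familiar rates based on the dimension and on the trace. As the next result shows, both can be vacuous while $\rho$ is small.

\subsection{The threshold for dimension independence}

\begin{theorem}[Exact threshold]\label{thm:threshold}
Let $L=\lambda_1\ge\lambda_2\ge\dots\ge0$ be an infinite sequence, and use its first $d$ terms as the profile in dimension $d$. Fix $b$ and $R$ as in \ref{A3}, and let
\[
\Sigma=\sum_{j=1}^\infty\frac1{j\,(\lambda_1+\dots+\lambda_j)} .
\]
The following are equivalent, where all limits are taken as $N\to\infty$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\Sigma=\infty$;
\item $\sup_d\Gap(N,d)\to0$;
\item $\sup_d\Exc(N,d)\to0$;
\item $\sup_d\sup_{\ell,\nu}\E\max_{w\in B_R}\|\nabla F_X(w)-\nabla F(w)\|\to0$.
\end{enumerate}
Moreover, if $\Sigma<\infty$, then $\Exc(N,d)\ge c\min\{b,R^2/\Sigma\}$ whenever $\lambda_1+\dots+\lambda_d\ge LN$.
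\end{theorem}

The proof is in Appendix \ref{app:cor}. When $\Sigma$ diverges, every parameter vector in the ball generalizes, however many parameters the model has. When $\Sigma$ converges, there are problems on which no method generalizes as soon as the trace exceeds $LN$.

\begin{remark}
Assumption \ref{A2} cannot be imposed on $B_R$ alone. Take $R=1$ and $\ell(w;x)=\sum_jx_j\phi(w_j)$, where $x$ is uniform on $\{0,1\}^d$ and $\phi$ increases smoothly from $0$ on $(-\infty,3/4]$ to $\phi(1)=1$. On $B_1$ at most one term is nonzero, so the Hessian has rank at most one there. If $d\ge2^N$, then with probability at least $1/2$ some coordinate $j$ vanishes in every sample, and then $F_X(e_j)=0$ while $F(e_j)=1/2$. This is a variant of an example in \cite{SSSS}.
\end{remark}

\subsection{Upper bounds beyond the trace}

The sums $S_k$ enter the upper bound through a deterministic inequality.

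\begin{theorem}[Rigidity along nearly orthogonal directions]\label{thm:rigid}
Let $k\ge1$ and $m=2^k$, and let $v_1,\dots,v_m\in\R^d$ satisfy $\|\sum_jv_jv_j^T\|\le2R^2$. Then for every $f\in\cL$ and $z\in\R^d$,
\[
\Big|\frac1m\sum_{j=1}^mf(z+v_j)-f(z)\Big|\le\frac{14R^2}{S_k}.
\]
\end{theorem}

See Appendix \ref{app:rigid}. The proof begins by symmetrizing over permutations of the directions, a classical device for smooth functions on Hilbert space \cite{NS}. In a symmetric function, a coordinate has a small partial derivative whenever many other coordinates share its value. We therefore move one coordinate from $0$ to $1$ in the company of a crowd of others. The crowd moves by Brownian motion and loses half of its members at each step. A step of length $\delta_i$ with $2^i$ members costs about $R^2\tau(2^i)\delta_i^2$, and the minimum of $\sum_i\tau(2^i)\delta_i^2$ subject to $\sum_i\delta_i=1$ is $1/S_k$.

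Parameter vectors in a ball need not be nearly orthogonal. The next result treats arbitrary sets. For $f_1,\dots,f_N\in\cL$ define
\[
\dist(w,w')^2=\frac1N\sum_{i=1}^N\big(f_i(w)-f_i(w')\big)^2 ,
\]
and let $\cP(\epsilon)$ be the largest number of points of $B_R$ at pairwise distance at least $\epsilon$.

\begin{theorem}[Number of distinguishable parameter vectors]\label{thm:entropy}
Let $0<\epsilon\le b$ and $\kappa=LR^2/\epsilon$. If $S_k\ge280R^2/\epsilon$, then
\[
\log\cP(\epsilon)\le C\log^3(2\kappa)\Big(\frac{\tau(8^k)R^2}{\epsilon}+\frac{LbR^2}{\epsilon^2}\Big).
\]
\end{theorem}

See Appendix \ref{app:entropy}. At accuracy $\epsilon$ only the first $8^k$ eigenvalues count, however large the sum of the others may be. The proof describes a random parameter vector by noisy measurements in adaptively chosen subspaces, until the remainder is so diffuse that Theorem \ref{thm:rigid} applies to it. Paying information to reduce covariance is an idea from regularity lemmas and measure decompositions \cite{Eldan,Tao}. Here the noise must also have low rank and be added in few rounds, since each round perturbs the loss.

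\subsection{Lower bounds}

The hard problems are built from the following counterpart of Theorem \ref{thm:rigid}.

\begin{theorem}[Smooth maximum with a prescribed spectrum]\label{thm:max}
For $m=2^k$ there is a convex $C^2$ function $\Phi:\R^m\to\R$ such that, for all $a\in\R^m$ and $j\ge1$, the gradient $\nabla\Phi(a)$ is a probability vector and
\[
\max_ia_i\le\Phi(a)\le\max_ia_i+S_k,\qquad\|\nabla^2\Phi(a)\|_{(j)}\le\tau(j).
\]
\end{theorem}

See Appendix \ref{app:max}. The gradient of $\Phi$ is an implicitly normalized forecaster in the sense of Audibert and Bubeck \cite{AB}, with a potential fitted to $\tau$. If $\tau(j)=L$ for all $j\ge1$, then $\Phi$ is the log-sum-exp function up to an additive constant. If the $S_k$ stay bounded, one loss function can store arbitrary labels on any number of directions at a fixed amplitude.

\subsection{Tikhonov regularized Newton methods}

The methods of \cite{OAG} are applied to $\overline F_X(w)=F_X(w)+\frac\gamma2\|w\|^2$ and stop at approximate second order stationary points. Theorem \ref{thm:main} controls the whole sublevel set of this objective through the origin.

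\begin{corollary}[Training and testing landscapes]\label{cor:tikhonov}
Suppose that \ref{A1} and \ref{A2} hold. Let $0<\gamma\le L$ and $R^2=8b/\gamma$, and for $0<\delta<1$ set
\[
\Gamma=\min\Big\{b,\ C\rho\log^{5/2}\frac{2LR^2}{\rho}+b\sqrt{\frac{\log(1/\delta)}{2N}}\Big\}.
\]
With probability at least $1-\delta$, every $w$ with $\overline F_X(w)\le\overline F_X(0)$ satisfies
\[
|F_X(w)-F(w)|\le\Gamma,\qquad\|\nabla F_X(w)-\nabla F(w)\|\le3\sqrt{L\Gamma}.
\]
If every sample Hessian is $M$-Lipschitz, then on the same event these $w$ also satisfy
\[
\|\nabla^2F_X(w)-\nabla^2F(w)\|\le5(M^2\Gamma)^{1/3}+16\Gamma/R^2 .
\]
\end{corollary}

The proof is in Appendix \ref{app:cor}. When $\Sigma=\infty$, the three bounds tend to zero uniformly in $d$. Approximate second order stationary points of $\overline F_X$ in this set are then approximate second order stationary points of the regularized expected risk. By Weyl's inequality the training and testing spectra also agree there, as was observed along Newton iterates for MNIST in \cite{OAG}. We do not claim that the rates for the derivatives are optimal.

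\section{Examples}

Take $b=LR^2$, $N\ge2$ and $d\ge16$. Table \ref{tab} evaluates \eqref{eq:rho} for power laws.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|c|}
\hline
$\lambda_j/L$ & $LS_k$ & $\rho/b$ & $\sup_d\rho/b$\\ \hline\hline
$j^{-a}$, $a>1$ & $k$ & $N^{-1/2}$ & $N^{-1/2}$\\ \hline
$j^{-1}$ & $\log(2+\min\{k,\log d\})+\frac{k}{\log d}$ & $\min\Big\{\frac1{\log N},\sqrt{\frac{\log d}{N\log\log d}}\Big\}$ & $\frac1{\log N}$\\ \hline
$j^{-a}$, $0\le a<1$ & $1+k/d^{1-a}$ & $\min\big\{1,\sqrt{d^{1-a}/N}\big\}$ & $1$\\ \hline
\end{tabular}
\caption{Orders of magnitude for power law spectra, with constants that depend on $a$.}
\label{tab}
\end{table}

For $a<1$, the number of data needed for a fixed small error has order $d^{1-a}$. The critical exponent $a=1$ lies on the favorable side. In that case the logarithm in \eqref{eq:main} can be dropped for the worst $d$. Indeed, Theorem \ref{thm:entropy} with $k=\lceil N^{1/4}\rceil$ and $\epsilon=Cb/\log N$ gives $\log\cP(\epsilon)\le C\sqrt N$ for large $N$. By \eqref{eq:dudley} below and the lower bound, $\sup_d\Gap$ and $\sup_d\Exc$ then have order exactly $b/\log N$.

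The threshold itself lies slightly further out. If $\lambda_j$ has order $(\log\log j)^p/j$ with $p\ge0$, then the sum of the first $2^i$ terms has order $i(\log i)^p$. Dimension independent generalization therefore holds exactly when $p\le1$.

Assumption \ref{A2} bounds the $j$th absolute eigenvalue by $\tau(j)/j$, which for $a<1$ is at most $\lambda_j/(1-a)$. Hence $a\ge1$ is also necessary and sufficient when the power law is imposed on each eigenvalue separately.

\section{Conclusion}

We have shown that decay of the Hessian spectrum limits overfitting with no assumption on the eigenvectors, and we have quantified the effect for every profile, sample size and dimension. The governing quantity is the sum $S_k$ in \eqref{eq:S}. Generalization is independent of the dimension exactly when the corresponding infinite series diverges, which can happen even though the trace is unbounded.

The results are worst case statements under a global bound on the Hessian, which is an idealization for deep networks. They treat all optimizers alike, so they do not account for the differences between Newton and first order methods seen in \cite{OAG}. Two mathematical questions remain. One is whether the logarithm in \eqref{eq:main} can be reduced. The other concerns separate bounds on each eigenvalue. For these $\Sigma=\infty$ is still sufficient, but we do not know whether it is necessary for profiles close to $1/j$.

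\appendix

\section{Upper Bounds}

We use two standard facts \cite[Chapters 4, 5 and 15]{Wainwright}. The first is Fano's inequality. If $U$ is uniform on a set of $m$ elements and can be recovered from $\cM$ with error probability $p$, then
\begin{equation}\label{eq:fano}
(1-p)\log m\le I(U;\cM)+\log2 .
\end{equation}
The second is symmetrization combined with Dudley's entropy bound. If $\log\cP(\epsilon)\le\mathcal H(\epsilon)$ for every choice of $f_1,\dots,f_N\in\cL$, then for $0<\epsilon_0\le b$,
\begin{equation}\label{eq:dudley}
\Gap(N,d)\le C\Big(\epsilon_0+\frac b{\sqrt N}+\frac1{\sqrt N}\int_{\epsilon_0}^b\sqrt{\mathcal H(\epsilon)}\,d\epsilon\Big).
\end{equation}

\subsection{Proof of Theorem \ref{thm:rigid}}\label{app:rigid}

\begin{proof}
Write $S=S_k$. For $a\in\R^m$ let
\[
g(a)=\frac1{m!}\sum_{\pi}f\Big(z+\sum_{j=1}^ma_jv_{\pi(j)}\Big),
\]
where $\pi$ runs over all permutations. We must bound $|g(e_1)-g(0)|$. The function $g$ is symmetric in its coordinates, and \eqref{eq:kyfan} and \eqref{eq:G} give
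\begin{equation}\label{eq:gbounds}
\|\nabla g\|\le2LR^2,\qquad\|\nabla^2g\|_{(j)}\le2R^2\tau(j).
\end{equation}
For $0\le i\le k$ put $\delta_i=1/(S\tau(2^i))$. Then $\sum_i\delta_i=1$ and $L\delta_i\le1/S$. Define heights $t_k=0$ and $t_{i-1}=t_i+\delta_i$, so that $t_{-1}=1$.

\emph{The crowd.} Let $\vartheta$ be the median of the time at which standard Brownian motion first hits $1$. By the reflection principle, $\vartheta<3$. Coordinates $2,\dots,m$ start at $0$ and are declared active. They move in phases $i=k,k-1,\dots,0$. In phase $i$, each active coordinate starts at $t_i$ and follows an independent Brownian motion for time $\vartheta\delta_i^2$, stopped if it hits $t_{i-1}$. The coordinates that hit $t_{i-1}$ remain active. The others are frozen from then on.

Let $\omega_i\in\R^m$ be the configuration at the start of phase $i$, with first coordinate $0$, and let $\omega_{-1}$ be the final configuration. Thus $\omega_k=0$. The number $n_i$ of active coordinates in $\omega_i$ is binomial with parameters $m-1$ and $2^{i-k}$, so
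\[
\E n_i\le2^i,\qquad\E\frac1{n_i+1}\le\frac1{m2^{i-k}}=2^{-i}.
\]

\emph{Moving the crowd.} Fix $t\in\R$ and apply It\^o's formula to $g(te_1+\cdot)$ during phase $i$. The stochastic integral has mean zero because $\nabla g$ is bounded. The drift is half the sum of $\partial_j^2g$ over at most $n_i$ coordinates. By \eqref{eq:kyfan} and \eqref{eq:gbounds}, its absolute value is at most $R^2\tau(n_i)$. Since $\tau$ is concave and nondecreasing,
\begin{equation}\label{eq:crowd}
\big|\E g(te_1+\omega_{i-1})-\E g(te_1+\omega_i)\big|\le3\delta_i^2R^2\tau(2^i)=\frac{3R^2}{S}\,\delta_i .
\end{equation}

\emph{Moving the first coordinate.} At the point $t_ie_1+\omega_i$, the first coordinate equals each of the $n_i$ active ones. By symmetry these $n_i+1$ partial derivatives of $g$ coincide, so $|\partial_1g|\le2LR^2/\sqrt{n_i+1}$ there. Taylor's theorem and Jensen's inequality give
\begin{equation}\label{eq:first}
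\big|\E g(t_{i-1}e_1+\omega_i)-\E g(t_ie_1+\omega_i)\big|\le2LR^22^{-i/2}\delta_i+LR^2\delta_i^2\le\frac{R^2}S\big(2^{1-i/2}+\delta_i\big).
\end{equation}

For $i=k,\dots,0$, apply \eqref{eq:first} and then \eqref{eq:crowd} with $t=t_{i-1}$. Since $\sum_{i\ge0}2^{1-i/2}<7$, this yields $|\E g(e_1+\omega_{-1})-g(0)|\le11R^2/S$. Summing \eqref{eq:crowd} with $t=1$ yields $|\E g(e_1+\omega_{-1})-g(e_1)|\le3R^2/S$. The theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:entropy}}\label{app:entropy}

\begin{lemma}[Diffuse vectors do not affect the loss]\label{lem:diffuse}
Let $Z$ be a random vector with $\|Z\|\le R$ and $\|\E ZZ^T\|\le R^2/D$. Then for $f\in\cL$, $z\in\R^d$ and $k\ge1$,
\[
\Prob\big(|f(z+Z)-f(z)|>14R^2/S_k\big)\le2\cdot4^k/D .
\]
\end{lemma}

\begin{proof}
Let $m=2^k$. Suppose that the event $f(z+Z)-f(z)>14R^2/S_k$ has probability $p>m^2/D$. Draw $v_1,\dots,v_m$ independently from the law of $Z$ conditioned on this event. Then $\|\E v_jv_j^T\|\le R^2/(pD)$, so
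\[
\E\sum_{i\ne j}(v_i^Tv_j)^2\le\frac{m^2R^4}{pD}<R^4 .
\]
For some realization, the off-diagonal part of the Gram matrix therefore has Frobenius norm at most $R^2$. The diagonal entries are at most $R^2$, so $\|\sum_jv_jv_j^T\|\le2R^2$. This contradicts Theorem \ref{thm:rigid}. Deviations of the opposite sign are handled in the same way.
\end{proof}

\begin{lemma}[Compression with low rank noise]\label{lem:compress}
Let $w$ be a random vector with finitely many values in $B_R$. Let $s>0$, and let $J$ and $D$ be positive integers. There are a random element $\cM$, an $\cM$-measurable vector $z$, and random vectors $\xi_1,\dots,\xi_J,Y,Z$ such that
\[
w+\xi_1+\dots+\xi_J=z+Y+Z
\]
and the following hold.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $I(w;\cM)\le2J^2R^2/s^2$.
\item The $\xi_j$ are generated in order. Given $w$ and everything generated before it, $\xi_j$ has law $\mathcal N(0,s^2P_j)$, where $P_j$ is an orthogonal projector of rank at most $J2^JD$.
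\item $\E\|Y\|^2\le4\cdot2^{-J}R^2$.
\item $\|Z\|\le R$ and $\|\E[ZZ^T\mid\cM]\|\le R^2/D$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{state} is a triple $(\cM,V,n)$. Here $\cM$ is a random element of a standard Borel space, jointly distributed with $w$. The subspace $V\subset\R^d$ is $\cM$-measurable, and $n$ is a nonrandom integer with $\dim V\le n$. The energy and the cost of the state are
\[
\mathcal E=\E\|P_Vw\|^2\in[0,R^2],\qquad\mathcal C=\frac{s^2}{J^2}\,I(w;\cM)+\frac{R^2}{J2^JD}\,n .
\]
A \emph{refinement} appends to $\cM$ a random element drawn from some conditional law given $(w,\cM)$, and may enlarge $V$ and $n$. Neither the energy nor the cost decreases under refinement, and a refinement of a refinement is again a refinement.

Put $\zeta=2^{-J}R^2/J$. Start with constant $\cM$, $V=\{0\}$ and $n=0$. For $j=1,\dots,J$, perform two steps.
\begin{enumerate}[itemsep=0pt]
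\item Pass to a refinement at which $\mathcal E-j\mathcal C$ is within $\zeta$ of its supremum over all refinements, and is no smaller than at the current state. Let $P_j$ project onto the orthogonal complement of the old subspace in the new one. Let $E_j$ and $q_j$ be the increments of energy and cost. Then
\begin{equation}\label{eq:gain}
E_j=\E\|P_jw\|^2\ge jq_j .
\end{equation}
\item Let $\xi_j=sP_jg_j$, with $g_j$ a fresh standard Gaussian vector. Append $z_j=P_jw+\xi_j$ to $\cM$.
\end{enumerate}
The information added in step 2 is at most the expected relative entropy of $\mathcal N(P_jw,s^2P_j)$ with respect to $\mathcal N(0,s^2P_j)$, which is $E_j/(2s^2)$. So step 2 adds at most $E_j/(2J^2)$ to the cost.

Consider any refinement of the state reached at the end of round $j$, with increments $E$ and $q$ of energy and cost. It was among the competitors in step 1 of round $j$. Hence
\begin{equation}\label{eq:opt}
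E\le j\Big(q+\frac{E_j}{2J^2}\Big)+\zeta .
\end{equation}
For $j<J$, apply this to step 1 of round $j+1$, where $q_{j+1}\le E_{j+1}/(j+1)$ by \eqref{eq:gain}. Rearranging gives
\[
E_{j+1}\le\frac{j(j+1)}{2J^2}E_j+(j+1)\zeta\le\frac{E_j}2+J\zeta .
\]
Since $E_1\le R^2$, we obtain $E_J\le2^{1-J}R^2+2J\zeta=4\cdot2^{-J}R^2$.

Let $(\cM,V,n)$ be the final state. By \eqref{eq:gain}, $\sum_jq_j\le\sum_jE_j\le R^2$. The integer $n$ changes only in step 1, so $n\le J2^JD$, which proves (b). The total cost is at most $2R^2$, which proves (a).

Let $w^\perp=w-P_Vw$. The matrix $\E[w^\perp(w^\perp)^T\mid\cM]$ has trace at most $R^2$. Let $U$ be the span of its eigenvectors with eigenvalue greater than $R^2/D$. Then $U\perp V$ and $\dim U\le D$. Set
\[
z=\sum_jz_j=P_Vw+\sum_j\xi_j,\qquad Y=P_Uw,\qquad Z=w^\perp-Y .
\]
The stated identity and (d) hold by construction. Finally, \eqref{eq:opt} with $j=J$, applied to the refinement $(\cM,V+U,n+D)$, gives
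\[
\E\|Y\|^2\le2^{-J}R^2+\frac{E_J}{2J}+\zeta\le4\cdot2^{-J}R^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
By \ref{A3}, $\kappa\ge1$ and $b\le\kappa\epsilon$. Let $w$ be uniform on a finite set $W\subset B_R$ whose points are at pairwise distance at least $\epsilon$. Apply Lemma \ref{lem:compress} with
\[
J=\lceil\log_2(3200\kappa^2)\rceil,\qquad D=\lceil800\kappa^2\rceil4^k,\qquad\frac1{s^2}=\max\Big\{\frac{10J\tau(n)}\epsilon,\frac{400JG^2}{\epsilon^2}\Big\},
\]
where $n=J2^JD$. Fix $f\in\cL$. We compare $f(w)$ with $f(z)$ in three steps.

First add the vectors $\xi_j$ to $w$ one at a time. By the heat equation and \eqref{eq:kyfan}, each increment of $f$ has conditional mean at most $s^2\tau(n)/2$ in absolute value. By the Gaussian Poincar\'e inequality, its conditional variance is at most $s^2G^2$. The centered increments are orthogonal, so
\[
\|f(z+Y+Z)-f(w)\|_{L^2}\le\frac{Js^2\tau(n)}2+\sqrt J\,sG\le\frac\epsilon{20}+\frac\epsilon{20}.
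\]
Second, by \eqref{eq:G} and part (c),
\[
\|f(z+Y+Z)-f(z+Z)\|_{L^2}\le2GR\,2^{-J/2}\le2\sqrt2\,\kappa\epsilon\,2^{-J/2}\le\frac\epsilon{20}.
\]
Third, by part (d) and Lemma \ref{lem:diffuse}, applied conditionally on $\cM$,
\[
\|f(z+Z)-f(z)\|_{L^2}\le\frac{14R^2}{S_k}+b\sqrt{\frac{2\cdot4^k}D}\le\frac\epsilon{20}+\frac\epsilon{20}.
\]
Thus $\E(f(w)-f(z))^2\le\epsilon^2/16$. The construction of $z$ did not involve $f$, so averaging over $f_1,\dots,f_N$ gives $\E\dist(w,z)^2\le\epsilon^2/16$.

With probability at least $3/4$ we therefore have $\dist(w,z)<\epsilon/2$, and then $w$ is the unique point of $W$ nearest to $z$. By \eqref{eq:fano} and part (a),
\[
\tfrac34\log|W|\le\log2+CJ^3\Big(\frac{\tau(n)R^2}\epsilon+\frac{LbR^2}{\epsilon^2}\Big).
\]
The term $\log 2$ is absorbed because $\tau(n)R^2/\epsilon\ge\kappa\ge1$. Also $k+1\ge LS_k\ge280\kappa$, so $n\le C\kappa^54^k\le C8^k$. Concavity gives $\tau(n)\le C\tau(8^k)$, and $J\le C\log(2\kappa)$ completes the proof.
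\end{proof}

\subsection{Proof of the upper bound in Theorem \ref{thm:main}}\label{app:upper}

\begin{proof}
Since $S_1\le2/L$, the term $k=1$ in \eqref{eq:rho} shows that $\rho\ge b/(2\sqrt N)$. Also $\rho\le b\le LR^2$. Put $\epsilon_0=846\rho$. If $\epsilon_0>b$, the claim follows from $\Gap\le b$. Otherwise, by \eqref{eq:dudley}, it suffices to prove that
\begin{equation}\label{eq:target}
\log\cP(\epsilon)\le C\log^3\Big(\frac{2LR^2}\rho\Big)Q(\epsilon)\quad\text{for }\epsilon_0\le\epsilon\le b,\qquad\text{where }Q(\epsilon)=\frac{845^2N\rho^2}{\epsilon^2}.
\end{equation}

Fix such an $\epsilon$ and let $A=R^2/\epsilon\ge1/L$. The increments of $S_k$ are nonincreasing and lie between $1/\tau(d)$ and $1/L$. Let $k$ be the least index with $S_k\ge280A$. Then $S_k\le281A$ and $S_{3k}\le3S_k\le843A$. Let $K(\epsilon)$ be the least index with $S_{K(\epsilon)}\ge S_{3k}+A$. Then $S_{K(\epsilon)}\le845A$. The increments after index $3k$ are at most $1/\tau(8^k)$, so
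\begin{equation}\label{eq:K}
LA\le\tau(8^k)A\le K(\epsilon).
\end{equation}
For every $i\le K(\epsilon)$ we have $\min\{b,R^2/S_i\}\ge\epsilon/845$. Using the index $\min\{K(\epsilon),N,d\}$ in \eqref{eq:rho} therefore shows that this index is at most $Q(\epsilon)$. Since $Q(\epsilon)<N$,
\begin{equation}\label{eq:KQ}
\min\{K(\epsilon),d\}\le Q(\epsilon).
\end{equation}

Suppose first that $d\le Q(\epsilon)$. Points with $\dist\ge\epsilon$ are at Euclidean distance at least $\epsilon/G$. Comparing volumes gives $\log\cP(\epsilon)\le d\log(1+2GR/\epsilon)$, which implies \eqref{eq:target}.

Suppose instead that $d>Q(\epsilon)$. Then also $d>Q(b)$, and \eqref{eq:KQ} at $\epsilon$ and at $b$ gives $K(\epsilon)\le Q(\epsilon)$ and $K(b)\le Q(b)$. By \eqref{eq:K} at $\epsilon$ and at $b$,
\[
\frac{\tau(8^k)R^2}\epsilon\le Q(\epsilon),\qquad\frac{LbR^2}{\epsilon^2}=\frac{LR^2}b\cdot\frac{b^2}{\epsilon^2}\le Q(b)\frac{b^2}{\epsilon^2}=Q(\epsilon).
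\]
Now \eqref{eq:target} follows from Theorem \ref{thm:entropy}.
\end{proof}

\section{Lower Bounds}

\subsection{Proof of Theorem \ref{thm:max}}\label{app:max}

\begin{proof}
For $q>0$ let $\chi(q)=q\,\tau(1/q)$. Since $\tau$ is concave with $\tau(0)=0$, the function $\chi$ is concave and nondecreasing. It is piecewise linear, equals $\tau(d)q$ for $q\le1/d$, and equals $L$ for $q\ge1$. Let $p$ solve
\[
p'=\chi(p),\qquad p(0)=1 .
\]
Then $p$ is an increasing $C^1$ bijection from $\R$ onto $(0,\infty)$ that decays exponentially at $-\infty$. Define
\[
\psi(u)=\int_{-\infty}^up,\qquad\Phi(a)=\min_{t\in\R}\Big\{t+\sum_{i=1}^m\psi(a_i-t)\Big\}.
\]
The minimizer $t(a)$ is the unique solution of $\sum_ip(a_i-t)=1$, and it is $C^1$ by the implicit function theorem. Hence $\nabla\Phi(a)$ is the probability vector with entries $\pi_i=p(a_i-t(a))$. With $v_i=\chi(\pi_i)$,
\[
0\preceq\nabla^2\Phi(a)=\diag(v)-\frac{vv^T}{\sum_iv_i}\preceq\diag(v).
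\]
Any $j$ of the $\pi_i$ sum to at most one. By concavity and monotonicity of $\chi$, the corresponding $v_i$ sum to at most $j\chi(1/j)=\tau(j)$. This proves the Hessian bound.

We have $\psi\ge0$, and convexity gives $\psi(u)\ge\psi(0)+u\ge u$. Thus $\Phi(a)\ge\max_ia_i$. For the upper bound, define $\Theta$ by $p(-\Theta)=1/m$. Changing variables gives
\[
\Theta=\int_{1/m}^1\frac{dq}{\chi(q)}=\int_1^m\frac{du}{u\,\tau(u)}\le\sum_{i=0}^{k-1}\frac1{\tau(2^i)},\qquad\psi(-\Theta)=\int_0^{1/m}\frac{dq}{\tau(1/q)}\le\frac1{m\,\tau(m)}.
\]
The choice $t=\max_ia_i+\Theta$ now yields $\Phi(a)\le\max_ia_i+S_k$.
\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{thm:main}}\label{app:lower}

We use the restricted isometry property in the following form. There is an absolute constant $c_0\in(0,1]$ such that, whenever $m\ge4$, $n\ge2$ and $n\log m\le c_0d$, there are unit vectors $u_1,\dots,u_m\in\R^d$ for which
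\begin{equation}\label{eq:rip}
\text{the Gram matrix of any $n$ or fewer of them has spectrum in }[3/4,5/4].
\end{equation}
Normalized random sign vectors have this property with positive probability, by \cite[Lemma 5.1]{BDDW} and a union bound over subsets. In particular $|u_i^Tu_j|\le1/4$ for $i\ne j$.

\begin{proof}
Let $c_1=c_0/128$.

\emph{Small dimension.} If $d<1/c_1$, then $\rho\le Cb/\sqrt N$. Take a datum $\sigma\in\{\pm1\}$ with mean $\pm\alpha$, where $\alpha=1/(4\sqrt N)$, and the loss
\[
\ell(w;\sigma)=\frac b4\Big(1-\sigma\sin\frac{\pi w_1}{2R}\Big).
\]
It lies in $\cL$ by \ref{A3}. The excess risk is nonnegative, and it is at least $b\alpha/4$ unless $\sin(\pi\widehat w_1/2R)$ has the sign of the mean. By Pinsker's inequality, every test of that sign has average error probability at least $1/4$. Hence $\Exc\ge cb/\sqrt N$.

From now on let $d\ge1/c_1$. Replacing the maximizer $k$ in \eqref{eq:rho} by $\min\{k,\lfloor c_1d\rfloor\}$ loses only a constant factor. It therefore suffices to prove
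\begin{equation}\label{eq:lowergoal}
\Exc(N,d)\ge c\min\{b,R^2/S_k\}\sqrt{k/N}\qquad\text{for }1\le k\le\min\{N,c_1d\}.
\end{equation}

\emph{The loss.} Set
\[
m=2^{k+1},\qquad S=S_{k+1}\le2S_k,\qquad n=\Big\lfloor\frac{c_0d}{2k}\Big\rfloor\ge64,\qquad r=\frac{R\sqrt n}8\ge R .
\]
Take $u_1,\dots,u_m$ as in \eqref{eq:rip}, and take $\Phi$ on $\R^m$ from Theorem \ref{thm:max}. Fix a smooth function $\theta:\R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. A datum is a sign vector $\sigma\in\{\pm1\}^m$. Define
\begin{gather*}
a_i^\pm(w)=2S\,\mathbf 1\{\sigma_i=\pm1\}\,\theta\Big(\frac{4u_i^Tw}R\Big),\qquad f^\pm(w)=\theta\Big(\frac{\Phi(a^\pm(w))}S\Big),\\
\varphi(w)=1-\theta\Big(\frac{\|w\|^2}{r^2}\Big),\qquad h(w;\sigma)=\varphi(w)\big(f^+(w)-f^-(w)\big).
\end{gather*}
The function $h$ is $C^2$ in $w$, odd in $\sigma$, and bounded by $1$ in absolute value. At $w=Ru_i$ we have $\varphi=1$. There the vector $a^\pm$ whose sign matches $\sigma_i$ equals $2Se_i$, and the other equals $0$. Since $\Phi(2Se_i)\ge2S$ and $\Phi(0)\le S$,
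\begin{equation}\label{eq:interp}
h(Ru_i;\sigma)=\sigma_i .
\end{equation}

\emph{Its Hessian.} Outside the set $\|w\|^2\le2r^2$ the function $h$ vanishes. Inside it, fewer than $n$ indices satisfy $u_i^Tw\ge R/4$. Otherwise \eqref{eq:rip} would give $nR^2/16\le\frac54\cdot2r^2=5nR^2/128$, which is false. The Jacobian $\mathsf J$ of $a=a^\pm$ thus has fewer than $n$ nonzero rows, and \eqref{eq:rip} gives $\|\mathsf J\|\le CS/R$. Hence $\|\nabla f^\pm\|\le C/R$. With $\pi=\nabla\Phi(a)$,
\[
\nabla^2f^\pm=\frac{\theta''}{S^2}\,\mathsf J^T\pi\pi^T\mathsf J+\frac{\theta'}S\sum_i\pi_i\nabla^2a_i+\frac{\theta'}S\,\mathsf J^T\nabla^2\Phi(a)\,\mathsf J .
\]
The first two terms have trace norm at most $C/R^2$, because $\pi$ is a probability vector. The third has $j$th Ky Fan norm at most $CS\tau(j)/R^2$, by \eqref{eq:kyfan}.

For the cutoff we have $\|\nabla\varphi\|\le C/r\le C/R$ and $\|\nabla^2\varphi\|\le C/r^2\le Ck/(dR^2)$. For $j\le d$, the inequalities $k\le S\tau(d)$ and $j\tau(d)/d\le\tau(j)$ then give $\|\nabla^2\varphi\|_{(j)}\le CS\tau(j)/R^2$. The cross terms in the product rule have trace norm at most $C/R^2$. Since $S\tau(j)\ge1$, we conclude that
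\[
\|\nabla^2h(w;\sigma)\|_{(j)}\le CS\tau(j)/R^2\qquad\text{for all }w,\ \sigma\text{ and }j .
\]
Therefore the loss
\[
\ell(w;\sigma)=\frac\eta2\big(1-h(w;\sigma)\big),\qquad\eta=c\min\{b,R^2/S_k\},
\]
satisfies \ref{A1} and \ref{A2} when $c$ is a small enough absolute constant.

\emph{The data.} Let $\nu_0$ be uniform on $\{\pm1\}^m$ and let $\alpha=\frac14\sqrt{k/N}$. For $1\le i\le m$, let $\nu_i$ have density $1+\alpha\sigma_i$ with respect to $\nu_0$. Since $h$ is odd in $\sigma$, the expected risk under $\nu_i$ is
\[
\frac\eta2\big(1-\alpha\,h_i(w)\big),\qquad h_i(w)=\int\sigma_i\,h(w;\sigma)\,d\nu_0(\sigma).
\]
Bessel's inequality gives $\sum_ih_i(w)^2\le1$ for every $w\in\R^d$, and \eqref{eq:interp} gives $h_i(Ru_i)=1$. The excess risk of $w$ under $\nu_i$ is thus $\frac12\eta\alpha(1-h_i(w))\ge0$. Moreover, at most one index satisfies $h_i(w)>3/4$. An output with excess risk below $\eta\alpha/8$ therefore identifies $i$.

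Draw $i$ uniformly at random. The relative entropy of $\nu_i$ with respect to $\nu_0$ is at most their $\chi^2$ divergence, which is $\alpha^2$. Hence $I(i;X)\le N\alpha^2=k/16$. By \eqref{eq:fano}, every method fails to identify $i$ with probability at least
\[
1-\frac{k/16+\log2}{(k+1)\log2}\ge\frac25 .
\]
For some $i$, its expected excess risk is at least $\eta\alpha/20$. This proves \eqref{eq:lowergoal}.
\end{proof}

\section{Proofs of Corollary \ref{cor:tikhonov} and Theorem \ref{thm:threshold}}\label{app:cor}

\begin{lemma}\label{lem:deriv}
Let $g=F_X-F$, and suppose that $|g|\le\Gamma$ on $B_R$, where $0<\Gamma\le b$. Then $\|\nabla g\|\le3\sqrt{L\Gamma}$ on $B_{R/2}$. If every sample Hessian is $M$-Lipschitz, then also $\|\nabla^2g\|\le5(M^2\Gamma)^{1/3}+16\Gamma/R^2$ on $B_{R/2}$.
\end{lemma}

\begin{proof}
We have $\|\nabla^2g\|\le2L$, and under the additional hypothesis $\nabla^2g$ is $2M$-Lipschitz. Let $w\in B_{R/2}$, $\|u\|=1$ and $0<t\le R/2$. First and second central differences give
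\[
|u^T\nabla g(w)|\le\frac\Gamma t+Lt,\qquad|u^T\nabla^2g(w)u|\le\frac{4\Gamma}{t^2}+\frac{2Mt}3 .
\]
In the first bound take $t=\frac12\sqrt{\Gamma/L}$, which is at most $R/2$ by \ref{A3}. In the second take $t=\min\{R/2,(\Gamma/M)^{1/3}\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tikhonov}]
Assumption \ref{A3} holds because $\gamma\le L$. Changing one datum changes $\max_{B_R}|F_X-F|$ by at most $b/N$. By Theorem \ref{thm:main} and the bounded differences inequality, this maximum is at most $\Gamma$ with probability at least $1-\delta$. If $\overline F_X(w)\le\overline F_X(0)$, then $\|w\|^2\le2b/\gamma=R^2/4$, and Lemma \ref{lem:deriv} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Let $S_k^*$ be the sum \eqref{eq:S} formed from the whole infinite sequence, and let $S_\infty^*$ be its limit. Grouping terms dyadically gives $\Sigma\le S_\infty^*\le2\Sigma$. In every dimension $S_k\ge S_k^*$. Splitting the maximum in \eqref{eq:rho} at $k=\lfloor\sqrt N\rfloor$ gives
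\[
\sup_d\rho(N,d)\le\max\big\{bN^{-1/4},\ R^2/S^*_{\lfloor\sqrt N\rfloor}\big\}.
\]
By Theorem \ref{thm:main}, (a) therefore implies (b), and (b) implies (c).

Suppose that $\Sigma<\infty$. Then $\sum_j\lambda_j=\infty$, so for every $N$ there is a $d$ with $\tau(d)\ge LN$. Any such $d$ is at least $N$, and in that dimension
\[
S_N\le S_\infty^*+\frac{N+1}{\tau(d)}\le S_\infty^*+\frac2L\le3S_\infty^*\le6\Sigma .
\]
Taking $k=N$ in \eqref{eq:rho} gives $\Exc(N,d)\ge c\min\{b,R^2/\Sigma\}$. This proves the last assertion of the theorem, and shows that (c) implies (a).

Condition (a) does not involve $R$, so it implies (b) on $B_{2R}$. Lemma \ref{lem:deriv} with radius $2R$ and Jensen's inequality then give (d). Conversely,
\[
\max_{B_R}|F_X-F|\le|F_X(0)-F(0)|+R\max_{B_R}\|\nabla F_X-\nabla F\|,
\]
and $\E|F_X(0)-F(0)|\le b/\sqrt N$. Hence (d) implies (b).
\end{proof}

\end{document}
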